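# Interference Detection without an Outcome Model: Minimax Bounds for Fixed and Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many repeated experiments are needed to locate the interference neighbors of all $N$ units when each outcome is an arbitrary function of at most $s$ unknown treatments. Rounds are independent and have no carryover. Outcomes have variance at most $\sigma^2$ and may be arbitrarily dependent across units. The targets are the neighbors that move the mean by at least $\delta\le\sigma$ under at least a fraction $\pi$ of assignments. Put $\nu=\sigma^2\delta^{-2}\log N$, fix the Jaccard accuracy, and let $N$ be large in terms of $s$ and that accuracy. For designs fixed in advance, the minimax number of rounds has order $s\nu/\pi$. We prove that sequential designs save at most a factor of order $\log(2/\pi)$, even when the neighbor sets are disjoint. They save only a constant if a treatment may affect any number of units. If each treatment affects at most $s$ units, a two-stage design attains the sequential lower bound up to a factor of order $\log s$. If in addition effects may be arbitrarily rare, the exact orders are $s2^s\nu$ for fixed designs and $2^s\nu$ for sequential designs.

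*Keywords:* interference detection, sequential design, minimax lower bound, nonparametric model.

## 1 Introduction

Causal analyses commonly assume that the outcome of a unit does not react to the treatments of others. Vaccination campaigns, pollution controls and marketplace policies all break this assumption. Most methods that allow interference take as given the set of units that can affect each outcome. Zhang, Yang and Yao (2024) posed the problem of locating these interference neighbors from repeated observations. They gave sufficient conditions for consistent detection in a sparse linear model, and left nonparametric outcomes and spatially correlated noise open. A more basic question is how much data detection requires when only sparsity is assumed, and how those data should be collected.

Related work falls into three groups. The first tests for the presence or the form of interference without locating it (Aronow, 2012; Athey, Eckles and Imbens, 2018; Gao et al., 2026). The second learns an unknown network while minimizing regret (Wang et al., 2026; Gleich, Laber and Volfovsky, 2026). The discovery phase analyzed by Gleich et al. treats one unit at a time and takes at least of order $N\log N$ rounds. The third identifies the relevant inputs of noiseless Boolean functions. Akutsu, Miyano and Kuhara (1999) showed that order $\log N$ observations identify a Boolean network of constant indegree. For a single function of $s$ inputs, Bshouty and Costa (2017) place the nonadaptive query complexity between $2^s\log N$ and $s2^s\log N$. They show that the randomized adaptive complexity is only of order $s\log N+2^s$.

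The last result suggests that sequential experiments should be exponentially better than fixed ones. We show that this fails for interference detection, because one assignment must serve all $N$ units at once. Let $D$ bound the number of units that one treatment affects. In the setting of the abstract, the minimax number of rounds has the following orders.

| Design | General $\pi$ | Arbitrarily rare effects |
|---|---|---|
| Fixed, any $D\ge2$ | $s\nu/\pi$ | $s2^s\nu$ |
| Sequential, $D$ unrestricted | $s\nu/\pi$ | $s2^s\nu$ |
| Sequential, $2\le D\le s$ | $s\nu/\{\pi\log(2/\pi)\}$, within a factor $\log s$ | $2^s\nu$ |

Our contributions are threefold. Firstly, we prove a lower bound for every sequential design. Its key step shows that an assignment cannot be tailored to many units while their neighbors remain uncertain. This step adapts the subsampling idea used by Katz and Trevisan (2000) for locally decodable codes. Secondly, we construct sequential designs that locate a few neighbors and then set their treatments so as to expose the others. These designs use hashing, as in Damaschke (1998). Thirdly, we give a rate-optimal fixed design that controls false detections under arbitrary spatial dependence. Comparing a baseline with perturbed copies of it is an established idea (Morris, 1991; de Castro and Janon, 2014; Bshouty and Costa, 2017). What we add here is the optimal rate under noise.

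Section 2 sets up the model and Section 3 describes the procedures. Section 4 states the theoretical results and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Nonparametric Sparse Interference Model

### 2.1 Potential outcome framework and interference neighbors

The units are $[N]=\{1,\dots,N\}$, for example the cells of a spatial grid. For an assignment $m\in\{-1,1\}^N$, let $m^F$ be $m$ with the treatments in $F$ reversed, and put $m^j=m^{\{j\}}$. Let $Y_{t,i}(m)$ be the potential outcome of unit $i$ in round $t$. Throughout, $s,D\ge2$, and $c,C$ denote positive absolute constants.

**Assumption 1** (Consistency and randomization). In round $t$ the experimenter chooses $M_t$ and observes $Y_{t,i}(M_t)$ for all $i$. The experimenter's random numbers are independent of the potential outcomes.

**Assumption 2** (Sparse interference). Let $\mathcal N_i\subset[N]\setminus\{i\}$ be the smallest set such that every $Y_{t,i}(m)$ depends only on the treatments in $S_i=\mathcal N_i\cup\{i\}$. Then $|S_i|\le s$, and each unit belongs to at most $D$ of the sets $S_i$.

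**Assumption 3** (Repeated observations). The arrays $\{Y_{t,i}(m)\}_{i,m}$ are independent across $t$, with $\mathbb EY_{t,i}(m)=f_i(m)$ and $\operatorname{Var}Y_{t,i}(m)\le\sigma^2$.

With $D=N$, Assumption 2 is the sparse interference assumption of Zhang, Yang and Yao (2024). The functions $f_i$ are otherwise arbitrary. Variation due to state variables is counted in $\sigma^2$.

### 2.2 The detection problem

Let $J=\{(i,j):j\in\mathcal N_i\}$ and $\Delta_{ij}(m)=|f_i(m)-f_i(m^j)|$. An edge $(i,j)\in J$ is *strong* if $\Delta_{ij}(m)\ge\delta$ for at least a fraction $\pi$ of all assignments. Let $J^*$ be the set of strong edges. We take $2^{1-s}\le\pi\le1$. Linear effects correspond to $\pi=1$. The value $\pi=2^{1-s}$ allows arbitrarily rare effects, since then a single assignment with $\Delta_{ij}(m)\ge\delta$ makes the edge strong.

The accuracy of a reported set $\hat J$ is
$$\mathcal J=\frac{|\hat J\cap J^*|}{|J^*|+|\hat J\setminus J|},\qquad 0/0=1.$$
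This is the Jaccard index after the weak edges are discarded. It is the usual Jaccard index when all edges are strong.

A design is *fixed* if its assignments depend only on the experimenter's random numbers. It is *sequential* if they may also depend on past outcomes. For $0<\varepsilon\le1/2$, let $n_{\rm fix}$ and $n_{\rm seq}$ be the least numbers of rounds for which a procedure of the given kind has $\mathbb E\mathcal J\ge1-\varepsilon$ in every model satisfying Assumptions 1–3. Procedures may use $s,D,\sigma,\delta,\pi$ and $\varepsilon$.

Call a procedure *$\varepsilon$-reliable* if $\mathbb P(\hat J\subset J)\ge1-\varepsilon$ and $\mathbb P(e\in\hat J,\ \hat J\subset J)\ge1-\varepsilon$ for every $e\in J^*$. This implies $\mathbb E\mathcal J\ge1-\varepsilon$.

## 3 Design and Detection Procedures

Put $r=\lceil5120\sigma^2/\delta^2\rceil$ and $\xi=sD/\varepsilon$.

### 3.1 Screening procedure

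The inputs are a law $\mu$ on assignments, a set $R\subset[N]$, integers $b,K\ge1$, and numbers $p,\alpha\in(0,1]$. Put
$$q=\frac1{10b},\qquad T=\left\lceil400b\left\{\log\frac{25}p+\frac1K\log\frac{N^2}\alpha\right\}\right\rceil .$$

**Algorithm 1:** $\mathrm{Screen}(\mu,R,b,p,K,\alpha)$.

1. Draw $\lceil8K/p\rceil$ independent baselines from $\mu$.
2. For each baseline $x$, draw sets $F_1,\dots,F_T\subset R$, including each unit independently with probability $q$.
3. For each $l$, run $x$ and $x^{F_l}$ for $r$ new rounds each. Let $Z_{li}$ indicate that the two average outcomes of unit $i$ differ by at least $\delta/16$.
4. For $j\in R\setminus\{i\}$, the baseline *flags* $(i,j)$ if $\sum_l(1\{j\in F_l\}-q)Z_{li}\ge qT/4$.
5. Report the pairs flagged by at least $K$ baselines.

The *fixed screening design* is $\mathrm{Screen}(\text{uniform},[N],s,\pi,\lceil\log(2/\varepsilon)\rceil,\varepsilon/2)$.

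### 3.2 Pilot experiment

The sequential designs begin with a pilot whose length, for given $D$, does not depend on $N$. It learns the shape of each $f_i$ without locating any neighbor.

Assign the units independently and uniformly to $H=\lceil12s^4D^2/\varepsilon\rceil$ *buckets*, and let $h(j)$ be the bucket of $j$. A vector $z\in\{-1,1\}^H$ defines the assignment $m_j=z_{h(j)}$. Draw $n_0=\lceil2^s\{s+\log(24\xi)\}\rceil$ uniform vectors $z$. Estimate every $f_i$ at each of them and at each of their $H$ single-bucket reversals. Each estimate is the median of $\lceil4\log\{24\xi n_0(H+1)\}\rceil$ averages of $\lceil10\sigma^2/\eta^2\rceil$ rounds, where $\eta=\delta/(200s)$.

Let $B_i$ be the set of nonempty buckets whose reversal changes the estimate of $f_i$ by more than $2\eta$ at some sampled $z$. If there are more than $s$ such buckets, set $B_i=\emptyset$. For $y\in\{-1,1\}^{B_i}$, let $g_i(y)$ be the estimate at the first sampled $z$ that equals $y$ on $B_i$, or zero if there is none.

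### 3.3 A two-stage design

If $\pi\ge\xi^{-8}$, use the fixed screening design. Otherwise put $\rho=8\log\xi/\log(1/\pi)<1$, $b=\lceil2\rho s\rceil$, $K=\lceil\log(8/\varepsilon)\rceil$ and $k_0=\lceil4\log(16N^b/\varepsilon)\rceil$.

**Algorithm 2.**

1. Run the pilot. *Mark* each bucket independently with probability $\rho$, and let $R$ be the union of the marked buckets. Run $\mathrm{Screen}(\text{uniform},R,b,\pi,K,\varepsilon/16)$.
2. Let $\lambda$ be the law that uses one fair coin for each unit of $R$ and one for each unmarked bucket. Draw $\lceil8k_0/\pi\rceil$ assignments from $\lambda$ and run each for $r$ rounds.
3. A *guess* $\theta$ for unit $i$ selects one unit from each marked bucket of $B_i$. Let $y_\theta(x)\in\{-1,1\}^{B_i}$ list the treatments of the selected units and of the unmarked buckets. The guess predicts $g_i(y_\theta(x))$. Two guesses *disagree* at $x$ if their predictions differ by more than $\delta/4$.
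4. One guess *beats* another if they disagree at $k_0$ or more sampled assignments, and it is strictly closer to the average outcome at more than half of these. Choose $\hat\theta_i$ uniformly among the unbeaten guesses, or among all guesses if none is unbeaten.
5. A *request* is a pair $(i,\beta)$ with $\beta\in B_i$ unmarked. Its target is $P_{i\beta}=\{y:|g_i(y)-g_i(y^\beta)|\ge7\delta/8\}$. Define a law $\mu$ as follows. Draw $x\sim\lambda$ and activate each request independently with probability $1/(2\xi^3)$. In a fixed order, each active request redraws the treatments of the units in $\hat\theta_i$, uniformly subject to $y_{\hat\theta_i}(x)\in P_{i\beta}$, whenever this is possible.
6. Run $\mathrm{Screen}(\mu,[N],s,\pi s/64,K,\varepsilon/16)$. Output the pairs reported in steps 1 and 6.

Only the assignments of step 6 depend on outcomes.

### 3.4 A doubling design for arbitrarily rare effects

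Let $\pi=2^{1-s}$ and $D\le s$. Put $A=C_0\log(2/\varepsilon)$ for a large absolute constant $C_0$. If $s<A$, use the fixed screening design. Otherwise let $a_0=0$ and $a_\ell=2^{\ell-L}s$ for $1\le\ell\le L$, with $L$ chosen so that $A\le a_1<2A$.

**Algorithm 3.**

1. Run $\mathrm{Screen}(\text{uniform},[N],s,s2^{-s},\lceil A\rceil,\varepsilon/8)$ and the pilot.
2. Call $\beta\in B_i\setminus\{h(i)\}$ *visible* for $i$ if $|g_i(w)-g_i(w^\beta)|\ge3\delta/16$ for some $w$, and fix such a *witness* $w_{i\beta}$. Unit $i$ is *enrolled* if it has at least $s/2$ visible buckets.
3. Give each bucket an independent uniform label in $(0,s]$. At stage $\ell$, a bucket is *past* if its label is at most $a_{\ell-1}$, and *current* if its label lies in $(a_{\ell-1},a_\ell]$. A unit *holds* its past visible buckets. A *request* is a pair $(i,\beta)$ with $i$ enrolled and $\beta$ current and visible for $i$.
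4. For $\ell=1,\dots,L$, do the following.
   - Define a law $\mu_\ell$. Start from the assignment given by a uniform $z\in\{-1,1\}^H$. A request $(i,\beta)$ is *eligible* if $z$ equals $w_{i\beta}$ on the buckets of $B_i$ that $i$ does not hold. Activate each eligible request independently with probability $\gamma_\ell=2^{-a_{\ell-1}/8}$. In a fixed order, each active request sets every reported neighbor of $i$ in a held bucket to its witness value.
   - With $R_\ell$ the union of the current buckets, run
$$\mathrm{Screen}\big(\mu_\ell,R_\ell,\lceil2a_\ell\rceil,2^{-s-1+a_{\ell-1}/8},\lceil a_\ell\rceil,\varepsilon/(8L)\big).$$
5. Output all reported pairs.

## 4 Theoretical Analysis

Assumptions 1–3 are in force throughout.

### 4.1 Size and detection accuracy

**Theorem 1.** *Algorithm 1 uses at most $Cr(b/p)\{K\log(2/p)+\log(N/\alpha)\}$ rounds. The following hold conditionally on all earlier rounds.*

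*(a) With probability at least $1-\alpha$, every reported pair lies in $J$.*

*(b) If $j\in\mathcal N_i\cap R$, $|S_i\cap R|\le b$ and $\mu\{\Delta_{ij}\ge\delta/8\}\ge p$, then $(i,j)$ is reported with probability at least $1-e^{-K}$.*

*In particular, the fixed screening design is $\varepsilon$-reliable and uses at most $Cr(s/\pi)\{\log N+\log(2/\pi)\log(2/\varepsilon)\}$ rounds.*

By (a), rejecting when any pair is reported is a level-$\alpha$ test of no interference. For constant $\pi$ and $\delta\le\sigma$, the choice $K=\lceil3\log N\rceil$ and $\alpha=1/N$ gives $J^*\subset\hat J\subset J$ with probability at least $1-2/N$. This takes $n$ rounds once $\delta\gtrsim\sigma\sqrt{s\log N/n}$. That signal strength is comparable to the one assumed by Zhang, Yang and Yao (2024). Linearity and spatial independence are no longer needed, but the experimenter must control the treatments.

**Theorem 2.** *If $N\ge2s$, the design of Section 3.3 is $\varepsilon$-reliable. Its number of rounds is at most*
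$$Cr\left\{\frac{s\log\xi}{\pi\log(2/\pi)}\log N+2^s\xi^8\right\}.$$

**Theorem 3.** *If $N\ge s$, $\pi=2^{1-s}$ and $D\le s$, the design of Section 3.4 is $\varepsilon$-reliable. It uses at most $Cr2^s\{\log(2/\varepsilon)\log N+\xi^8\}$ rounds.*

Algorithms 1 and 3 run in time polynomial in $N$ and the number of rounds. Step 4 of Algorithm 2 is an exhaustive search.

### 4.2 Lower bounds

Recall that $\nu=\sigma^2\delta^{-2}\log N$.

**Theorem 4.** *There are absolute constants $c,C_1>0$ such that the following hold whenever $\log N\ge C_1s$.*

*(a) $n_{\rm fix}\ge cs\nu/\pi$.*

*(b) If $D\ge12s/\pi+3\log N$, then $n_{\rm seq}\ge cs\nu/\pi$.*

*(c) For every $D\ge2$,*
$$n_{\rm seq}\ge\frac{cs\nu}{\pi\log(2/\pi)}.$$

All three bounds hold with independent Gaussian noise, and (c) holds with disjoint neighbor sets. The models used for (a) and (b) have only strong edges, as do those used for (c) at $\pi=2^{1-s}$. For larger $\pi$, the proof of (c) uses weak neighbors that govern when the strong ones act.

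### 4.3 Minimax sample sizes

**Theorem 5.** *Let $\delta\le\sigma$, and let $N$ be sufficiently large in terms of $s$ and $\varepsilon$. Then, with absolute constants:*

*(a) $n_{\rm fix}\asymp s\nu/\pi$ and $n_{\rm fix}\le C\log(2/\pi)\,n_{\rm seq}$ for every $D\ge2$.*

*(b) If $D\ge12s/\pi+3\log N$, in particular if $D=N$, then $n_{\rm seq}\asymp s\nu/\pi$.*

*(c) If $D\le s$, then*
$$\frac{cs\nu}{\pi\log(2/\pi)}\le n_{\rm seq}\le C\log(s/\varepsilon)\,\frac{s\nu}{\pi\log(2/\pi)}.$$

*(d) If $D\le s$ and $\pi=2^{1-s}$, then $c2^s\nu\le n_{\rm seq}\le C\log(2/\varepsilon)2^s\nu$.*

This follows from Theorems 1–4, since $r\le C\sigma^2/\delta^2$ and the terms without $\log N$ are dominated for large $N$. Parts (a) and (b) settle the order of the sample size under the sparse interference assumption alone: the fixed screening design is rate-optimal among all designs. Part (d) shows that, at fixed accuracy, the factor $\log(2/\pi)$ in (a) is attained.

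## 5 Concluding Remarks

Rare spillovers are costly to locate, and feedback removes little of this cost when all units share one assignment. Three questions remain. Firstly, a factor of order $\log s$ separates the bounds of Theorem 5(c), and we do not know the sharp dependence of $n_{\rm seq}$ on $\varepsilon$ when $D\le s$. Secondly, our sequential designs need very large $N$ before the pilot is negligible. They establish what is possible, while the fixed design is the natural starting point in practice. Lastly, carryover between rounds and limits on the number of treated units lie outside our model.

## Supplementary Material

### S.1 Proof of Theorem 1

The number of rounds is $2rT\lceil8K/p\rceil$, which gives the stated bound. By Chebyshev's inequality, a difference of two averages deviates from its mean by $\delta/16$ or more with probability at most $0.1$.

Fix a baseline $x$. The summands $(1\{j\in F_l\}-q)Z_{li}$ are independent and bounded by one, with second moments at most $q$. By Bernstein's inequality, their sum deviates from its mean by $qT/4$ in a given direction with probability at most
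$$\zeta=e^{-qT/40}\le(p/25)(\alpha/N^2)^{1/K}.$$

(a) If $j\notin S_i$, then $Z_{li}$ is independent of $1\{j\in F_l\}$, so the summands have mean zero. Baselines therefore flag $(i,j)$ independently with probability at most $\zeta$. There are at most $9K/p$ baselines, so $K$ flags occur with probability at most $(9e\zeta/p)^K\le\alpha/N^2$. A union bound over pairs proves (a).

(b) Suppose that $\Delta_{ij}(x)\ge\delta/8$. With probability at least $0.9$, the set $F_l$ contains no member of $S_i\setminus\{j\}$. Hence $\mathbb P(Z_{li}=1\mid j\in F_l)\ge0.81$ and $\mathbb P(Z_{li}=1\mid j\notin F_l)\le0.2$. Each summand has mean at least $0.61q(1-q)\ge q/2$.

A baseline drawn from $\mu$ thus flags $(i,j)$ with probability at least $p(1-\zeta)\ge p/2$. The expected number of flags is at least $4K$. By Chernoff's bound, fewer than $K$ flags occur with probability at most $e^{-9K/8}$. ∎

### S.2 The pilot

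Call $i'$ a *partner* of $i$ if $S_{i'}\cap S_i\ne\emptyset$. Unit $i$ has at most $sD$ partners, including itself. Say that $m$ *shows* $y\in\{-1,1\}^{B_i}$ to $i$ if $m_j=y_{h(j)}$ for all $j\in S_i$ with $h(j)\in B_i$.

**Lemma 1.** *The pilot uses at most $Cr2^s\xi^8$ rounds. For each $i$, the following hold together with probability at least $1-\varepsilon/8$.*

- *The map $h$ is injective on the union of the sets $S_{i'}$ over the partners $i'$ of $i$.*
- *For each partner $i'$, we have $B_{i'}\subset h(S_{i'})$, and $|g_{i'}(y)-f_{i'}(m)|\le\delta/32$ whenever $m$ shows $y$ to $i'$.*

*Proof.* We have $H\le C\xi^4$ and $n_0\le C2^s\xi$. Each estimate uses at most $C\xi$ averages of at most $Cs^2r$ rounds. This gives the count.

Each of the following events fails with probability at most $\varepsilon/24$.

1. The map $h$ is injective on the union, which has at most $s^2D$ elements.
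2. Given the first event, every pattern on every $h(S_{i'})$ occurs among the sampled $z$. The failure probability is at most $sD2^s\exp(-n_02^{-s})$.
3. All estimates for all partners have error at most $\eta$. Each average has a larger error with probability at most $0.1$. By Hoeffding's inequality, a median of $Q$ averages has a larger error with probability at most $e^{-0.32Q}$.

On these events no bucket outside $h(S_{i'})$ enters $B_{i'}$. A member of $S_{i'}$ whose bucket is outside $B_{i'}$ never changes $f_{i'}$ by more than $4\eta$. Reversing such members one at a time bounds the error of $g_{i'}$ by $\eta+4s\eta\le\delta/32$. ∎

### S.3 Proof of Theorem 2

If $\pi\ge\xi^{-8}$, then $\log(2/\pi)\le9\log\xi$ and Theorem 1 applies. Assume that $\pi<\xi^{-8}$. Since $\log(1/\pi)\le s$, we have $\rho s\ge8\log\xi$. Apart from the pilot, steps 1, 2 and 6 use at most $Cr(\rho s/\pi)\{\log N+s\log(2/\varepsilon)\}$ rounds. This gives the count.

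False reports occur with probability at most $\varepsilon/8$. Fix a strong edge $(i,j)$. We use five further events, each failing with probability at most $\varepsilon/8$. The first is the event of Lemma 1. The second is $|S_i\cap R|\le b$, which given the first fails with probability at most $e^{-\rho s/3}$. If $j\in R$, step 1 then reports $(i,j)$ except with probability $\varepsilon/8$. The remaining three events handle $j\notin R$.

*Third event: the guess predicts well.* Let $\theta^*$ select the members of $S_i$. Where another guess disagrees with $\theta^*$, the guess $\theta^*$ is strictly closer to the average outcome with probability at least $0.9$. Given $k_0$ or more disagreements, it therefore wins except with probability $e^{-0.32k_0}$. A guess that disagrees with $\theta^*$ on a set of $\lambda$-measure at least $\pi/4$ has $k_0$ sampled disagreements except with probability $e^{-k_0/4}$.

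There are at most $N^b$ guesses. So, except with probability $2N^be^{-k_0/4}\le\varepsilon/8$, the guess $\theta^*$ is unbeaten and beats every such guess. Then
$$\lambda\{x:|g_i(y_{\hat\theta_i}(x))-f_i(x)|>9\delta/32\}\le\pi/4.\tag{1}$$

*Fourth event: there are few rivals.* For any unit $i'$, the outcomes of $i'$ do not depend on the buckets or coins of units outside $S_{i'}$. The rule for $\hat\theta_{i'}$ treats those units symmetrically. Each of them therefore lies in $\hat\theta_{i'}$ with unconditional probability at most $s/(N-s)$.

It follows that the expected number of non-partners whose guess meets $S_i$ is at most $2s^2$. Except with probability $\varepsilon/8$, this number is at most $16s^2/\varepsilon$. Then at most $s(sD+16s^2/\varepsilon)\le\xi^3$ requests can alter a treatment in $S_i$.

*Fifth event: the target is often reachable.* By Lemma 1, $\beta=h(j)$ lies in $B_i$, and
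$$P=\{y:|g_i(y)-g_i(y^\beta)|\ge7\delta/8\}$$
has uniform measure $\tau\ge\pi$. Let $w$ be the conditional probability of $P$ given the unmarked coordinates. Averaged over the marks, $\mathbb Ew^2$ equals $\sum_{E\subset B_i}(1-\rho)^{|E|}\widehat{1_P}(E)^2$, where the hat denotes Fourier coefficients.

The small-set expansion theorem (O'Donnell, 2014, Section 9.5) bounds this sum by $\tau^{2/(2-\rho)}$ for every set of measure $\tau$ and every $\rho\in[0,1]$. By Markov's inequality, except with probability $\varepsilon/8$,
$$\mathbb Ew^2\le(8/\varepsilon)\tau^{1+\rho/2}.\tag{2}$$

Suppose that all five events hold and $j\notin R$. Let $G$ be the set of $x$ with $y_{\hat\theta_i}(x)\in P$ such that the prediction error is at most $9\delta/32$ both at $x$ and after bucket $\beta$ is reversed. This reversal preserves $\lambda$, so (1) gives $\lambda(G)\ge\tau/2$. Within $S_i$ it changes only $j$, so $\Delta_{ij}\ge5\delta/16$ on $G$.

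With probability at least $1/(4\xi^3)$, the request $(i,\beta)$ is active and no other request that can alter $S_i$ is active. The treatments in $S_i$ are then distributed as if this request acted alone. Acting alone, it produces a law with density $1_P/w$ relative to $\lambda$ on $\{w>0\}$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\lambda[1_G/w]\ge\frac{\lambda(G)^2}{\mathbb E_\lambda[1_Gw]}\ge\frac{\tau^2}{4\,\mathbb Ew^2}.$$
Using (2) and $\pi^{-\rho/2}=\xi^4$, we obtain
$$\mu\{\Delta_{ij}\ge\delta/8\}\ge\frac{\varepsilon\pi^{1-\rho/2}}{128\xi^3}=\frac{\pi sD}{128}\ge\frac{\pi s}{64}.$$
By Theorem 1, step 6 reports $(i,j)$ except with probability $\varepsilon/8$. The failure probabilities sum to at most $\varepsilon$. ∎

### S.4 Proof of Theorem 3

Stage $\ell$ uses at most $Cr2^sa_\ell2^{-a_{\ell-1}/8}\{\log N+s^2+\log(s/\varepsilon)\}$ rounds, and $\sum_\ell a_\ell2^{-a_{\ell-1}/8}\le CA$. Adding step 1 gives the count. False reports occur with probability at most $\varepsilon/4$.

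Fix $i$ and assume the event of Lemma 1. Each visible bucket contains exactly one neighbor $j$, and $\Delta_{ij}(m)\ge\delta/8$ whenever $m$ shows its witness to $i$. Conversely, every neighbor with $\max_m\Delta_{ij}(m)\ge\delta/4$ lies in a visible bucket.

*Units that are not enrolled.* Enlarge $S_i$ to exactly $s$ units. More than $s/2-1$ of these units never change $f_i$ by as much as $\delta/4$. Let $(i,j)$ be strong, with $\Delta_{ij}(m)\ge\delta$. For each such unit $u$ we have $\Delta_{ij}(m^u)\ge\delta/2$.

The assignments $m$ and $m^u$, with either treatment for $j$, give at least $s$ of the $2^s$ patterns on the enlarged set. So step 1 reports $(i,j)$ except with probability $e^{-A}$.

*Enrolled units.* Consider stage $\ell$ and a request $e=(i,\beta)$. A request $e'=(i',\beta')$ *clashes* with $e$ if $i'$ is a partner and the two witnesses differ somewhere on $B_i\cap B_{i'}$. Given the pilot and the labels, put
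$$X_e=\sum_{e'\text{ clashing with }e}\mathbb P_z(e'\text{ is eligible}\mid e\text{ is eligible}).$$
We require the labels to satisfy three conditions:

- (E1) $|S_i\cap R_\ell|\le2a_\ell$;
- (E2) $i$ holds at least $a_{\ell-1}/4$ buckets;
- (E3) $\gamma_\ell X_e\le1/2$ for every request $e$ of $i$.

By Chernoff's bounds, (E1) and (E2) fail with probabilities at most $e^{-a_\ell/3}$ and $e^{-a_\ell/32}$. Two clashing requests can both be eligible only if every bucket where their witnesses differ is past. Thus $X_e=0$ when $\ell=1$.

Let $\ell\ge2$, so that a bucket is past with probability $a_\ell/(2s)\le1/2$. Fix an enrolled partner $i'$, and put $u=|B_{i'}\setminus B_i|$ and $v=|B_{i'}\cap B_i|$. Take visible buckets $\beta$ of $i$ and $\beta'$ of $i'$ whose witnesses differ at some bucket $\beta_0$.

This pair contributes to $\sum_eX_e$ only if $\beta$ and $\beta'$ are current and $\beta_0$ is past. Each bucket of $B_{i'}\setminus B_i$ that is not past halves the conditional probability. The labels are independent, so the expected contribution is at most
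$$\frac{a_\ell}{2s}\left(\frac{a_\ell}s\right)^{|\{\beta,\beta'\}|}\left(\frac34\right)^{u-1}.$$

The middle factor sums over $\beta,\beta'$ to at most $2a_\ell^2$. Since $v\ge1$ and $u+v\ge s/2$, we have $(3/4)^{u-1}\le3/(1+u)\le6v/s$. The values of $v$ sum over the partners to at most $sD\le s^2$. Hence $\mathbb E\sum_eX_e\le6a_\ell^3$, and (E3) fails with probability at most $12a_\ell^32^{-a_\ell/16}$.

Now suppose that (E1)–(E3) hold, that no false pair has been reported, and that all neighbors of $i$ in held buckets have been reported. Under $\mu_\ell$, the probability that $e$ is active and no clashing request is active is at least
$$2^{-s+a_{\ell-1}/4}\,\gamma_\ell(1-\gamma_\ell X_e)\ge2^{-s-1+a_{\ell-1}/8}.$$
On this event the assignment shows $w_{i\beta}$ to $i$. Indeed, $e$ sets the neighbors in held buckets, and $z$ matches the witness on the rest of $B_i$. Any other request that sets one of these treatments comes from a partner and writes the same value.

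By Theorem 1, stage $\ell$ reports all neighbors of $i$ in current visible buckets except with probability $2a_\ell e^{-a_\ell}$. By induction on $\ell$, all neighbors in visible buckets are reported, apart from an additional failure probability of at most
$$\sum_\ell\left(e^{-a_\ell/3}+e^{-a_\ell/32}+12a_\ell^32^{-a_\ell/16}+2a_\ell e^{-a_\ell}\right)\le Ce^{-A/40}.$$
This is at most $\varepsilon/2$ when $C_0$ is large. ∎

### S.5 Proof of Theorem 4

The notation introduced here is local to this section. We always take $C_1$ sufficiently large.

#### The prior

Put $k=s-1$. Choose disjoint sets of units $I,V_1,\dots,V_k$ with $|V_a|=v\ge\sqrt N$, and an integer $0\le g\le k$. A parameter
$$\omega=(j_1,\dots,j_k,b_1,\dots,b_g)\in V_1\times\dots\times V_k\times\{-1,1\}^g$$
specifies $k$ neighbors, of which the first $g$ are *gates*. Gate $a$ is *open* if $m_{j_a}=b_a$. Let $X_\omega(m)$ be the number of open gates, and set
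$$f_\omega(m)=\delta\,\phi(X_\omega(m))\prod_{a>g}m_{j_a}.$$
Here $\phi$ is nondecreasing with values in $[0,1]$, and $\phi(u-1)\ge(1-\kappa)\phi(u)$ for some $\kappa\in(0,1]$. Put $\psi=\mathbb E\phi(X)^2$ for $X\sim\mathrm{Bin}(g,1/2)$. For every fixed $m$, the prior mean of $f_\omega(m)^2$ under a uniform $\omega$ is $\delta^2\psi$.

Units $i\in I$ receive independent uniform parameters $\omega_i$. All other units have mean zero. The noise is independent $N(0,\sigma^2)$ and does not depend on $m$. We use two choices of $\phi$.

*Hard gates.* Take $g=\lfloor\log_2(1/\pi)\rfloor$, $\phi(u)=1\{u=g\}$ and $\kappa=1$. Then $\pi\le\psi<2\pi$, and all $k$ edges of each $i\in I$ are strong.

*Soft gates.* These are used when $\log(e/\pi)\le\lfloor k/2\rfloor/256$. Put
$$g=\lfloor k/2\rfloor,\qquad d=\lceil\sqrt{g\log(e/\pi)}\rceil\le g/8,\qquad\lambda=40d/g\le5.$$
Let $F(u)=\mathbb P(X\ge u)$, and let $u_0$ be the largest integer with $F(u_0)\ge\pi$. Take $\phi(u)=\exp\{-\lambda(u_0-u)_+\}$ and $\kappa=1-e^{-\lambda}$. Exactly the $k-g$ non-gate edges are strong. We claim that
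$$\pi\le\psi\le2e^5\pi,\qquad\kappa^2\le C\log(e/\pi)/s.\tag{3}$$

Only the upper bound on $\psi$ needs proof. Hoeffding's inequality gives $u_0\le g/2+d$. For $0\le u\le g/2+2d$,
$$\frac{\mathbb P(X=u)}{\mathbb P(X=u+1)}=\frac{u+1}{g-u}\le e^{\lambda/2}.$$
Since $\lambda d/2\ge20$, it follows for $u\le u_0$ that
$$F(u+1)\ge\mathbb P(X=u)\sum_{l=1}^de^{-\lambda l/2}\ge\frac{\mathbb P(X=u)}{2(e^{\lambda/2}-1)}.$$
Hence $F(u)\le e^\lambda F(u+1)$, and so $F(u_0-l)\le e^{\lambda(l+1)}\pi$ for $l\ge0$. Therefore
$$\psi=(1-e^{-2\lambda})\sum_{l\ge0}e^{-2\lambda l}F(u_0-l)\le2e^\lambda\pi,$$
which proves (3).

When the condition for soft gates fails, we have $s\le C\log(e/\pi)$. In that case hard gates satisfy (3).

#### Two lemmas on the posterior

Fix any design. Let $\mathcal F_t$ be generated by the experimenter's random numbers and the first $t$ rounds, so that $M_{t+1}$ is $\mathcal F_t$-measurable. The likelihood factorizes over units, even for a sequential design. Thus the $\omega_i$ are independent given $\mathcal F_t$. Define
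$$Q_{i,t}=\sigma^{-2}\sum_{u\le t}f_{\omega_i}(M_u)^2.$$

**Lemma 2.** *Split the coordinates of $\omega_i$ as $(\omega',\omega'')$, and let $f^0$ be a mean function that depends only on $\omega''$. Put $Q^0=\sigma^{-2}\sum_{u\le t}\{f_{\omega_i}(M_u)-f^0(M_u)\}^2$. Let $L$ be the posterior probability of the true $\omega'$ given $(\mathcal F_t,\omega'')$, divided by its prior probability. Then, for every $x>0$,*
$$\mathbb P(L>e^{3x},\ Q^0\le x)\le2e^{-x}.$$

*Proof.* Write $L=W/\bar W$. Here $W$ is the likelihood ratio of the outcomes of $i$ under $f_{\omega_i}$ against $f^0$, and $\bar W$ is its prior average over $\omega'$.

The process $We^{-Q^0}$ is a Gaussian exponential martingale with mean one. Hence $\mathbb P(W>e^{2x},Q^0\le x)\le e^{-x}$. Also, $\bar W$ is the density of the law of the data and $\omega''$ relative to the law in which $i$ responds through $f^0$. Hence $\mathbb E\bar W^{-1}=1$ and $\mathbb P(\bar W<e^{-x})\le e^{-x}$. ∎

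Let $k^*\ge k/2$ be the number of strong edges of each $i\in I$. Put $x^*=(k^*\log v)/150$, so that $x^*\ge cs\log N$.

**Lemma 3.** *If $|I|^{-1}\sum_{i\in I}\mathbb P(Q_{i,n}>x^*)\le1/5$, then every detection rule based on $n$ rounds has $\mathbb E\mathcal J\le0.4$ under the prior.*

*Proof.* For each $i$ and each strong position $a$, *list* the members of $V_a$ whose posterior probability exceeds $v^{-1/2}$. A list has at most $\sqrt v$ members. The parameters with at least $k^*/10$ listed coordinates therefore have prior mass at most $2^{k^*}v^{-k^*/20}$.

Apply Lemma 2 with $\omega'=\omega_i$ and $f^0=0$, noting that $e^{3x^*}=v^{k^*/50}$. The true parameter has at least $k^*/10$ listed coordinates with probability at most
$$\mathbb P(Q_{i,n}>x^*)+2e^{-x^*}+(2v^{-0.03})^{k^*}.$$
So the expected fraction of strong edges that are listed is at most $0.35$.

Given the data, the expected number of unlisted strong edges in $\hat J$ is at most $|\hat J|v^{-1/2}$. Since $|J|\le2|J^*|$, the denominator of $\mathcal J$ is at least $\max(|J^*|,|\hat J|/2)$. Thus $\mathbb E\mathcal J\le0.35+2v^{-1/2}\le0.4$. ∎

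In each part below, Assumption 2 holds with prior probability at least $0.95$. Whenever Lemma 3 applies, some admissible model therefore has $\mathbb E\mathcal J<1/2\le1-\varepsilon$.

#### Proof of (a)

Use hard gates with $|I|=1$ and $v=\lfloor(N-1)/k\rfloor$. For a fixed design, $\mathbb EQ_{i,n}=n\psi\delta^2/\sigma^2$. By Markov's inequality, Lemma 3 applies when $n\le cs\nu/\pi$.

#### Proof of (b)

Use hard gates with $|I|=\lfloor N/2\rfloor$ and $v=\lfloor\psi|I|/k\rfloor$. A member of $V_a$ is chosen by a binomial number of units, with mean at most $2s/\pi$. Since $D$ is at least six times this mean, that number reaches $D$ with probability at most $2^{-D}\le N^{-2}$. So Assumption 2 fails with probability at most $1/N$.

For fixed $m$, the count $\Gamma(m)=\#\{i\in I:f_{\omega_i}(m)\ne0\}$ is $\mathrm{Bin}(|I|,\psi)$. It depends on only $kv$ treatments. Hence
$$\mathbb E\max_m\Gamma(m)\le\log\left(2^{kv}\,\mathbb Ee^{\Gamma(m)}\right)\le kv\log2+(e-1)\psi|I|\le3\psi|I|.$$
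Every sequential design thus has $|I|^{-1}\sum_i\mathbb EQ_{i,n}\le3n\psi\delta^2/\sigma^2$. Lemma 3 applies when $n\le cs\nu/\pi$.

#### Proof of (c)

Choose the gates so that (3) holds. Take $|I|=\lfloor N^{1/3}\rfloor$ and $v=\lfloor N/(2k)\rfloor$. The neighbor sets are disjoint except with probability $k|I|^2/v\le0.05$, and then Assumption 2 holds with $D=2$. Put
$$y=\frac{\log N}{32},\qquad x=\min\{x^*,y/\kappa^2\}\ge\frac{cs\log N}{\log(2/\pi)}.$$
We claim that every sequential design satisfies, for all $t\ge0$,
$$\frac1{|I|}\sum_{i\in I}\mathbb E\left[\phi(X_{\omega_i}(M_{t+1}))^2\,1\{Q_{i,t}\le x\}\right]\le2\psi.\tag{4}$$

Summing (4) over $t<n$ gives $|I|^{-1}\sum_i\mathbb E\min(Q_{i,n},x)\le2n\psi\delta^2/\sigma^2$. Lemma 3 then applies whenever $n\le x\sigma^2/(10\psi\delta^2)$. Together with (3), this proves (c).

It remains to prove (4). Let $p_i$ be the posterior law of $\omega_i$ given $\mathcal F_t$, and put $\Lambda=e^{4y}=N^{1/8}$. Call $\omega$ *spread* for $i$ if, for every $E\subset[g]$, the posterior probability of its gate locations $j_E=(j_a)_{a\in E}$ satisfies $p_i(j_E)\le(\Lambda/v)^{|E|}$.

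*Step 1: the true parameter is spread.* For a gate $a$, let $f^0$ be $f_{\omega_i}$ with that gate counted as closed. Then $f^0$ does not depend on $j_a$, and $|f_{\omega_i}-f^0|\le\kappa|f_{\omega_i}|$. So $Q_{i,t}\le x$ implies $Q^0\le y$. By Lemma 2, outside an event of probability $2e^{-y}$, it also implies
$$p_i(j_a\mid\text{all other coordinates})\le e^{3y}/v$$
at the true parameter.

For $E'\subset[g]\setminus\{a\}$, the ratio $p_i(j_a\mid j_{E'})/p_i(j_a\mid\text{all other coordinates})$, evaluated at the truth, has mean one. It exceeds $e^y$ with probability at most $e^{-y}$. The chain rule and a union bound give
$$\mathbb P(\omega_i\text{ is not spread},\ Q_{i,t}\le x)\le3g2^ge^{-y}.\tag{5}$$

*Step 2: a small sample of treatments represents the assignment.* Let $T=\lceil N^{1/4}\rceil$. Independently of everything else, draw uniform subsets $U_a\subset V_a$ of size $T$ for $a\le g$. Define
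$$\chi_m(\omega)=\phi(X_\omega(m))^2\prod_{a\le g}\frac vT1\{j_a\in U_a\}.$$
With $m=M_{t+1}$, put
$$W_i=\sum_{\omega\text{ spread}}p_i(\omega)\phi(X_\omega(m))^2,\qquad\hat W_i=\sum_{\omega\text{ spread}}p_i(\omega)\chi_m(\omega).$$
Then $\mathbb E_U\hat W_i=W_i\le1$.

If $\omega$ and $\omega'$ share no gate location, then $\chi_m(\omega)$ and $\chi_m(\omega')$ have nonpositive covariance. If they share exactly the locations in $E$, the covariance is at most $(v/T)^{|E|}$. By the definition of spread,
$$\operatorname{Var}_U\hat W_i\le\sum_{E\ne\emptyset}(\Lambda/T)^{|E|}\le2g\Lambda/T.$$
Write $p_i\chi=\sum_\omega p_i(\omega)\chi(\omega)$. Since $\min(u,1)\le\log_2(1+u)$ for $u\ge0$, we obtain
$$W_i\le\mathbb E_U\log_2(1+p_i\chi_{M_{t+1}})+\sqrt{2g\Lambda/T}.\tag{6}$$

*Step 3: the sample cannot favor many units.* Fix the sets $U_a$. As $m$ varies, there are at most $2^{gT}$ distinct functions $\chi_m$. Each has prior mean exactly $\psi$, because the signs $b_a$ are uniform. By posterior independence,
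$$\mathbb E\prod_{i\in I}(1+p_i\chi_m)=\mathbb E\prod_{i\in I}\{1+\chi_m(\omega_i)\}=(1+\psi)^{|I|}.$$
Bounding the maximum by the sum and applying Jensen's inequality gives
$$\mathbb E\max_m\sum_{i\in I}\log_2(1+p_i\chi_m)\le gT+1.45\,\psi|I|.\tag{7}$$

By (5)–(7), the left side of (4) is at most
$$1.45\,\psi+\frac{gT}{|I|}+\sqrt{\frac{2g\Lambda}T}+3g2^gN^{-1/32}.$$
We have $\psi\ge2^{-s}$ and $\log N\ge C_1s$, so the last three terms sum to at most $\psi/2$. This proves (4) and completes the proof. ∎

## References

Akutsu, T., Miyano, S. and Kuhara, S. (1999). Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *Pacific Symposium on Biocomputing*, 17–28.

Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. *Sociological Methods & Research* 41, 3–16.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *Journal of the American Statistical Association* 113, 230–240.

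Bshouty, N. H. and Costa, A. (2017). Exact learning of juntas from membership queries. arXiv:1706.06934.

Damaschke, P. (1998). Computational aspects of parallel attribute-efficient learning. *Algorithmic Learning Theory*.

de Castro, Y. and Janon, A. (2014). Randomized pick-freeze for sparse Sobol indices estimation in high dimension. arXiv:1403.5537.

Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Gleich, A., Laber, E. and Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes. *ACM Symposium on Theory of Computing*, 80–86.

Morris, M. D. (1991). Factorial sampling plans for preliminary computational experiments. *Technometrics* 33, 161–174.

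O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Wang, X., Bastani, H., Bastani, O. and Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.

Zhang, W., Yang, Y. and Yao, F. (2024). Spatial interference detection in treatment effect model. arXiv:2409.04836.
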